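# Parity-Check Density versus Gap to Capacity over a Continuum of Parallel Channels: A Doubly Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers binary linear codes whose bits are assigned in advance to a fixed continuum of parallel binary-input symmetric channels. It asks how sparse their parity-check matrices can be when a fraction $1-\varepsilon$ of capacity is achieved with vanishing bit error probability. The channels are ordered by reliability, vary continuously at almost every quantile, and have average capacity $0<C<1$. For every such family, the minimal density is determined up to a factor of 2 and an additive constant. If the channel at quantile $u$ has capacity of order $u^\alpha$ as $u\to0$, with $\alpha>0$, the minimal density is
$$\frac{1-C}{C}\cdot\frac{2\ln\ln\frac1\varepsilon}{\ln(1+2\alpha)}+O(1).$$
Rayleigh fading with gains known to the code designer is the case $\alpha=1$. The lower bounds hold for every parity-check matrix and every decoder. The upper bounds are attained under sum-product decoding.

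## 1 Introduction

The work done in one iteration of a message-passing decoder is proportional to the number of edges in the bipartite graph of the code. For low-density parity-check (LDPC) codes it is measured by the *parity-check density*, the number of ones in the parity-check matrix per information bit. We study this quantity in the limit of large block length, as a function of the multiplicative gap $\varepsilon$ to capacity.

In [1], Sason and Wiechman treat puncturing as transmission over parallel memoryless binary-input output-symmetric (MBIOS) channels, and they describe two behaviors. Over a single channel, or finitely many channels of positive capacity, the density grows at least like $\ln\frac1\varepsilon$. If a positive fraction of the bits is never transmitted, it can stay bounded. Fading subcarriers and subcarriers near a spectral null belong to neither case, which suggests two questions:

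*Question 1: How sparse can parity-check matrices be if the parallel channels come arbitrarily close to being useless, while none of them is useless?*

*Question 2: Can the same sparseness be achieved under sum-product decoding?*

The logarithmic law goes back to Gallager [2] and Burshtein *et al.* [3]. Sason and Urbanke [4] proved it for all binary linear codes. In [5], Wiechman and Sason improved its coefficient to $\frac{1-C}{C\ln(1/g_1)}$, where $g_1$ is defined in (1) below. Their extension to parallel channels [6] refers to standard ensembles over finitely many channels, and replaces $g_1$ by its average over the edges of the graph. If $g_1$ takes arbitrarily small values, this average depends on the design and can tend to zero with $\varepsilon$. That bound therefore does not settle Question 1.

Bounded complexity was obtained by Pfister *et al.* [7] for the erasure channel, and by Hsu and Anastasopoulos [8] for MBIOS channels under maximum-likelihood decoding. Recently, Kasai [9] obtained it for MBIOS channels under sum-product decoding, using spatially coupled MacKay–Neal codes. All these constructions puncture a positive fraction of the bits.

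In this paper we show that the density is governed, within a factor of 2 and an additive constant, by the number of steps needed by a one-dimensional recursion to fall below $\varepsilon$. When the weak channels follow a power law, we find the density up to an additive constant, and Question 2 has a positive answer to the same accuracy. The growth is then of order $\ln\ln\frac1\varepsilon$, although no bit is punctured. We know of no earlier result of this kind. Our results concern the complexity per iteration: the number of iterations is not bounded, and the additive constants are not optimized.

The lower bounds start from the syndrome argument of [2]–[5], and use a channel comparison due to Roozbehani and Polyanskiy [10]. The construction relies on spatial coupling [11]. Its analysis follows the potential method of Yedla *et al.* [12] and Kumar *et al.* [13], with a summation by parts in the spirit of [14].

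The results are presented in Sections 2 and 3. The two theorems are proved in Sections 4 and 5.

## 2 Results for a Continuum of Parallel Channels

For an MBIOS channel $W$ with log-likelihood ratio (LLR) $\mathcal L$ and capacity $C(W)$, we have [5]
$$g_p(W)\triangleq \mathbb E\tanh^{2p}\Big(\frac{\mathcal L}2\Big),\qquad C(W)=\frac1{2\ln2}\sum_{p\ge1}\frac{g_p(W)}{p(2p-1)}.\tag{1}$$
In particular, $\frac{g_1(W)}{2\ln 2}\le C(W)\le g_1(W)$.

A *profile* is a family $\{W_u\}_{0<u\le1}$ of MBIOS channels with the following properties:

- $G(u)\triangleq g_1(W_u)$ is nondecreasing.
- The law of the LLR is weakly continuous at almost every $u$.
- $C\triangleq\int_0^1C(W_u)\,du$ lies in $(0,1)$.

Bit $i$ of a code of length $n$ is sent over $W_{i/n}$, independently of the other bits. The designer knows this assignment. Any other fixed assignment to these channels amounts to a permutation of the columns.

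Consider sequences of binary linear codes with lengths tending to infinity, rates at least $(1-\varepsilon)C$, and arbitrary parity-check matrices. Let $\Delta^*(\varepsilon)$ be the infimum of the lower limit of their densities, over all sequences whose bit error probability vanishes under some decoder. Let $\Delta_{\rm SP}(\varepsilon)$ be the same infimum under sum-product decoding on the graphs of these matrices. Throughout, $\varepsilon$ is sufficiently small, and implied constants depend only on the profile unless indicated otherwise.

Let
$$\overline G(x)\triangleq\frac1x\int_0^xG(u)\,du$$
be the average of $g_1$ over the worst fraction $x$ of the channels. For $k=1,2$, let $N_k(\varepsilon)$ be the first index $j$ for which $x_j\le\varepsilon$ in the recursion
$$x_0=1,\qquad x_{j+1}=x_j\,\overline G(x_j)^k.\tag{2}$$
Since $C<1$, we can fix $b\in(0,\frac12]$ and $\gamma\in(0,1)$ such that $G(b)\le\gamma$ and $\overline G(1)\le\gamma$. Then $x_{j+1}\le\gamma^kx_j$. Hence $N_k(\varepsilon)=O(\ln\frac1\varepsilon)$, and multiplying $\varepsilon$ by a constant changes $N_k$ by $O(1)$. The maps in (2) are nondecreasing, so $N_2\le N_1$.

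*Theorem 2.1:* For every profile,
$$\frac{1-C}{C}\,N_1(\varepsilon)-O(1)\;\le\;\Delta^*(\varepsilon)\;\le\;\Delta_{\rm SP}(\varepsilon)\;\le\;\frac{1-C}{C}\,2N_2(\varepsilon)+O(1).$$

The lower bound examines each parity check after the worst fraction $x$ of the bits has been revealed, for all $x$ simultaneously. In the construction, every check has two neighbors among the worst fraction $x_j$ of the bits, for each step of (2) with $k=2$. For power laws, a second converse shows that this construction is optimal up to an additive constant. That converse examines the correlations between checks which share a weak bit.

*Theorem 2.2:* Assume that a profile satisfies $c_1u^\alpha\le G(u)\le c_2u^\alpha$ for some $\alpha,c_1,c_2>0$. Then both $\Delta^*(\varepsilon)$ and $\Delta_{\rm SP}(\varepsilon)$ are equal to
$$\frac{1-C}{C}\cdot\frac{2\ln\ln\frac1\varepsilon}{\ln(1+2\alpha)}+O(1).$$

The upper bound follows from Theorem 2.1. Indeed, $t_j=\ln(1/x_j)$ tends to infinity and satisfies $t_{j+1}=(1+k\alpha)t_j+O(1)$, so
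$$N_k(\varepsilon)=\frac{\ln\ln\frac1\varepsilon}{\ln(1+k\alpha)}+O(1).$$

When weak channels are rarer, Theorem 2.1 can already be asymptotically tight.

*Corollary 2.1:* If a profile satisfies $\ln\frac1{G(e^{-t})}\sim at^\nu$ as $t\to\infty$, with $a>0$ and $0<\nu<1$, then
$$\Delta^*(\varepsilon)\sim\Delta_{\rm SP}(\varepsilon)\sim\frac{1-C}{C}\cdot\frac{(\ln\frac1\varepsilon)^{1-\nu}}{a(1-\nu)}.$$

*Proof:* Since $\frac12G(\frac x2)\le\overline G(x)\le G(x)$, we have $t_{j+1}-t_j\sim kat_j^\nu$. Thus $t_{j+1}^{1-\nu}-t_j^{1-\nu}\to ka(1-\nu)$. Both $N_1$ and $2N_2$ are therefore asymptotic to $(\ln\frac1\varepsilon)^{1-\nu}/(a(1-\nu))$. ∎

For finitely many channels of positive capacity, $\overline G$ equals a constant $g_{\min}$ near zero. Both $N_1$ and $2N_2$ are then $\ln\frac1\varepsilon/\ln\frac1{g_{\min}}+O(1)$, and the logarithmic law is recovered.

**Numerical Results**: For the binary-input AWGN channel, $g_1$ is asymptotically proportional to the signal-to-noise ratio (SNR) as the latter tends to zero. The exponent $\alpha$ is thus read off the lower tail of the SNR distribution. Table I gives examples with equal power on all subcarriers.

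| Subcarrier gains | $\alpha$ | Lower bound of Theorem 2.1 | Exact value (Theorem 2.2) |
|---|---|---|---|
| Filter $1-D$ (spectral null) | 2 | 0.910 | 1.243 |
| Rayleigh | 1 | 1.443 | 1.820 |
| Nakagami, $m=2$ | 1/2 | 2.466 | 2.885 |
| Nakagami, $m=4$ | 1/4 | 4.481 | 4.933 |

TABLE I. The coefficient of $\frac{1-C}{C}\ln\ln\frac1\varepsilon$ in the minimal density.

For log-normal gains, where $\ln\mathrm{SNR}$ has standard deviation $\sigma>0$, Corollary 2.1 gives a density asymptotic to $\frac{1-C}{C\sigma}\sqrt{2\ln\frac1\varepsilon}$.

If the gains are instead i.i.d. and known only to the receiver, they define a single MBIOS channel of the same capacity, to which the logarithmic law applies. For Rayleigh fading at fixed power, knowledge of the assignment therefore leaves the capacity unchanged but reduces the order of the density from $\ln\frac1\varepsilon$ to $\ln\ln\frac1\varepsilon$.

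## 3 Punctured LDPC Codes

As in [1], a bit which is punctured with probability $\pi(u)$ sees an erasure channel followed by the communication channel $W$. Hence $G(u)=(1-\pi(u))g_1(W)$. If $C(W)>0$ and the puncturing probabilities are spread uniformly over $[0,1]$, Theorem 2.2 applies with $\alpha=1$. The next corollary shows that no fixed profile of partial puncturing gives bounded complexity.

*Corollary 3.1:* For a given profile, each of $\Delta^*(\varepsilon)$ and $\Delta_{\rm SP}(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if a positive fraction of the channels has zero capacity.

*Proof:* If $G$ vanishes near zero, the recursion (2) reaches zero after finitely many steps. Otherwise it never does, and $N_1(\varepsilon)\to\infty$. Apply Theorem 2.1. ∎

## 4 Lower Bounds on the Parity-Check Density

Fix a sequence of codes as in the definition of $\Delta^*(\varepsilon)$, and take a member of sufficiently large length $n$ and rate $R$. Deleting redundant rows does not increase the density, so we assume that its matrix $\mathbf H$ has $m=n(1-R)$ independent rows. A check $c$ is identified with its support.

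Let $Z_1,\dots,Z_n\in\{\pm1\}$ be independent, with $\mathbb EZ_i=\sqrt{G(i/n)}$. For $0\le x\le1$, define
$$S_c^x\triangleq\prod_{i\in c,\ i>xn}Z_i,\qquad P_c(x)\triangleq\prod_{i\in c,\ i>xn}G(i/n)=(\mathbb ES_c^x)^2.$$
For a set $\mathcal A$ of checks, let $D_x(\mathcal A)$ be the divergence, in nats, of the law of $(S^x_c)_{c\in\mathcal A}$ from the uniform law.

*Lemma 4.1:* We have $R\le C+o(1)$. For every $x\in[0,1]$ and all disjoint sets of checks $\mathcal A_1,\mathcal A_2,\dots$,
$$\sum_jD_x(\mathcal A_j)\le(x+\varepsilon)n.\tag{3}$$

*Proof:* Send a uniform word $\mathbf X\in\{0,1\}^n$, let $\mathbf Y$ be the output, and let $\mathbf S=\mathbf{HX}$. Given $\mathbf S$, the input is uniform on a coset of the code. By channel symmetry and Fano's inequality, $I(\mathbf X;\mathbf Y|\mathbf S)=nR-o(n)$ bits. Also, $I(\mathbf X;\mathbf Y)=nC+o(n)$. Therefore
$$0\le I(\mathbf S;\mathbf Y)=n(C-R)+o(n)\le\varepsilon n .$$

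We now replace each channel by the binary symmetric channel (BSC) with the same $g_1$. This does not increase $I(\mathbf S;\mathbf Y)$ [10], as the following argument shows.

An MBIOS channel is equivalent to a BSC whose random crossover probability $\frac{1-\Theta}2$ is known to the receiver, where $\mathbb E\Theta^{2p}=g_p$. Let $\mathbf Y'$ consist of all outputs except $Y_i$, and let $Q=\mathbb E[(-1)^{X_i}|\mathbf S,\mathbf Y']$. Since $Y_i$ is independent of $\mathbf Y'$,
$$I(\mathbf S;\mathbf Y)-I(\mathbf S;\mathbf Y')=I(\mathbf S,\mathbf Y';Y_i)=1-\mathbb E\,h_2\Big(\frac{1-\Theta Q}{2}\Big)=\frac1{2\ln2}\sum_{p\ge1}\frac{g_p\,\mathbb EQ^{2p}}{p(2p-1)},$$
where $h_2$ is the binary entropy function. By Jensen's inequality $g_p\ge g_1^p$, with equality for the BSC. We apply this to one coordinate at a time.

Over the resulting BSCs the noise is independent of the output, so $I(\mathbf S;\mathbf Y)=m-H((S_c^0)_c)$. The vector $(S_c^0)_c$ is determined by $(S_c^x)_c$ and at most $xn$ further bits. Hence $m-H((S_c^x)_c)\le(x+\varepsilon)n$ bits. Subadditivity of the entropy and $\ln2<1$ give (3). ∎

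### 4.1 General Profiles

We prove the lower bound of Theorem 2.1. By Pinsker's inequality $D_x(\{c\})\ge\frac12P_c(x)$, so (3) gives
$$\frac bn\sum_cP_c(x)\le x+\varepsilon.\tag{4}$$

Fix $d$, and let $m_d$ be the number of checks of degree $d$. For such a check, let $u_1(c)>\dots>u_d(c)$ be the values $i/n$ of its neighbors. Put
$$p_k(c)=\prod_{j\le k}G(u_j(c)),\qquad q_k=\frac bn\sum_{\deg c=d}p_k(c).$$
Then $q_0=bm_d/n\le b$, and (4) with $x=0$ gives $q_d\le\varepsilon$.

Let $\Lambda(x)=\int_0^xG(u)\,du$, with $\Lambda(x)=0$ for $x<0$. For $k<d$, place a mass $\frac bnp_k(c)$ at the point $u_{k+1}(c)$ for each check of degree $d$. The total mass is $q_k$.

If $u_{k+1}(c)\le x$ then $p_k(c)\le P_c(x)$, so by (4) the mass of $[0,x]$ is at most $x+\varepsilon$. The quantile function $x(s)$ of this measure thus satisfies $x(s)\ge s-\varepsilon$, and
$$q_{k+1}=\int_0^{q_k}G(x(s))\,ds\ge\Lambda(q_k-\varepsilon).$$
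The function $\Lambda$ is nondecreasing, and it is $\gamma$-Lipschitz on $(-\infty,b]$. By induction, $q_k\ge\Lambda^{\circ k}(q_0)-\frac{\gamma\varepsilon}{1-\gamma}$. In particular, $\Lambda^{\circ d}(q_0)\le\frac{\varepsilon}{1-\gamma}$.

Let $N=N_1(\frac\varepsilon{1-\gamma})=N_1(\varepsilon)-O(1)$. For $d<N$ we have $\Lambda^{\circ(N-1)}(1)>\Lambda^{\circ d}(q_0)$, which forces
$$q_0<\Lambda^{\circ(N-1-d)}(1)\le\gamma^{N-1-d}.$$
The number of ones in $\mathbf H$ is therefore at least
$$mN-\sum_{d<N}(N-d)m_d\ge mN-\frac{n}{b(1-\gamma)^2}.$$
Dividing by $nR$ and using $(1-\varepsilon)C\le R\le C+o(1)$ proves the bound. ∎

### 4.2 Power-Law Profiles

Let $\varepsilon\le x\le y\le1$ and $p>0$. Call a check *$(x,y,p)$-exposed* if the product $P_c(x)$ is at least $p$ after omitting at most one factor whose index lies in $(xn,yn]$. The next lemma is proved by an entropic form of the level-2 inequality of Fourier analysis (cf. [15]). It needs no assumption on short cycles.

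*Lemma 4.2:* The number $m'$ of $(x,y,p)$-exposed checks is at most $n\big(2y+9\sqrt{xy}/p\big)$.

*Proof:* Choose a valid omission for each exposed check and group the checks by the omitted index, with one further group for no omission. There are at most $yn+1\le2yn$ groups.

For two checks in one group, the omitted variable cancels in $S_c^xS_{c'}^x$, and other cancellations only increase the mean. Hence $\mathbb E[S_c^xS_{c'}^x]\ge p$. For a group $\mathcal A$ of size $r$, the variable $V=\frac1r(\sum_{c\in\mathcal A}S_c^x)^2$ thus satisfies $\mathbb EV\ge1+(r-1)p$.

Let $\zeta$ be a standard Gaussian variable and let $0\le\lambda\le\frac14$. Under the uniform law,
$$\mathbb E_{\rm unif}\,e^{\lambda V}=\mathbb E\cosh^r\big(\zeta\sqrt{2\lambda/r}\big)\le\mathbb Ee^{\lambda\zeta^2}=(1-2\lambda)^{-1/2}\le e^{\lambda+2\lambda^2}.$$
The variational formula for the divergence gives $D_x(\mathcal A)\ge\lambda(r-1)p-2\lambda^2$. Summing over the groups and using (3),
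$$\lambda p\,(m'-2yn)-4\lambda^2yn\le2xn.$$
The choice $\lambda=\frac14\sqrt{x/y}$ completes the proof. ∎

*Proof of the lower bound in Theorem 2.2:* Let $T=\lfloor\ln\frac1\varepsilon\rfloor$ and $\rho=1+2\alpha$, and choose $\beta\ge0$ with $G(u)\ge e^{-\beta}u^\alpha$. For positive integers $s,t$ with $\sqrt t\le s\le t\le T$, call a check *$(s,t)$-bad* if it is
$$\big(e^{-t},\,e^{-s},\,e^{\sqrt t-(s+t)/2}\big)\text{-exposed}.$$
By Lemma 4.2, at most $11ne^{-\sqrt t}$ checks are $(s,t)$-bad. Let $\sigma(c)$ be the largest $t$ for which $c$ is $(s,t)$-bad for some $s$, and set $\sigma(c)=1$ if there is none. Then
$$\sum_c\ln\sigma(c)\le11n\sum_{t\ge1}te^{-\sqrt t}\ln t=O(n).\tag{5}$$

Fix a check of degree $d$ with neighbors at $u_1>\dots>u_d$, and write $\sigma=\sigma(c)$. Put $\tau_i=\min\{\ln\frac1{u_i},T\}$ for $i\le d$, and $\tau_i=T$ for $i>d$. Let $A_k=\sum_{i\le k}(\alpha\tau_i+\beta)$. We claim that, for all $k\ge0$,
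$$\tau_{k+1}+\tau_{k+2}\le2A_k+K\big(\sqrt{\tau_{k+2}}+\sigma\big),\tag{6}$$
where $K$ depends only on $\alpha$ and $\beta$.

Let $s=\lfloor\tau_{k+1}\rfloor$ and $t=\lfloor\tau_{k+2}\rfloor$. The claim is immediate if $t\le\sigma$, so assume $t>\sigma$. Every factor $G(u_i)$ of $P_c(e^{-t})$ has $i\le k+1$ and is at least $e^{-\alpha\tau_i-\beta}$. There are two cases.

- If $s\ge\sqrt t$, omit the factor $G(u_{k+1})$ if it is present. This is allowed since $u_{k+1}\le e^{-s}$. The remaining product is at least $e^{-A_k}$. The check is not $(s,t)$-bad, so $A_k>\frac{s+t}2-\sqrt t$.
- If $s<\sqrt t$, use that the check is not $(t,t)$-bad, which gives $A_{k+1}>t-\sqrt t$. Here $\tau_{k+1}\le\sqrt t+1$, so $A_k\ge t-O(\sqrt t)$.

In both cases (6) follows.

Inequality (6) implies $\sqrt{\tau_{k+2}}\le K+\sqrt{2A_k+K\sigma}$. Hence, for a constant $K'$,
$$A_{k+2}=A_k+\alpha(\tau_{k+1}+\tau_{k+2})+2\beta\le\rho A_k+K'\big(\sqrt{A_k}+\sigma\big).$$
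The numbers $a_j=1+A_{2j}/(\sigma\rho^j)$ satisfy $a_0=1$ and $a_{j+1}\le a_j(1+2K'\rho^{-j/2})$, so they are bounded by a constant. For $j=\lfloor d/2\rfloor+1$ we have $A_{2j}\ge\alpha T$. Therefore
$$d\ge\frac{2\,(\ln T-\ln\sigma(c))}{\ln\rho}-O(1).$$
Summing over the checks, applying (5) and dividing by $nR$ proves the bound. ∎

## 5 Achievability under Sum-Product Decoding

We prove the upper bound of Theorem 2.1. Let
$$\mu=1-C+\tfrac{\varepsilon C}2,\qquad\delta=\tfrac{\varepsilon C}4,\qquad J=N_2(\delta)=N_2(\varepsilon)+O(1).$$
Let $\xi_0,\dots,\xi_J$ be the sequence (2) with $k=2$. An even integer $\ell$, independent of $\varepsilon$, is chosen in Lemma 5.1.

### 5.1 The Ensemble

Take a coupling width $w$, and put $L=\lceil w^{3/2}\rceil$ and $L'=L+w-1$. For $n$ divisible by $L$, place bit $i$ at the position $t\in\{1,\dots,L\}$ with $t\equiv i\pmod L$. Place $\lfloor\mu n/L\rfloor$ checks at each position $1,\dots,L'$. All the edges are drawn independently.

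- *Type $j$, for $0\le j<J$.* A check at position $s$ has two sockets of type $j$. Each picks a position uniformly in $\{s-w+1,\dots,s\}$, and then a uniform bit $i\le\xi_jn$ at that position. If the position is outside $\{1,\dots,L\}$, no edge is drawn.
- *Type $\star$.* A bit at position $t$ has $\ell$ sockets. Each picks a uniform check from the positions $t,\dots,t+w-1$.

Repeated edges are reduced modulo 2. For large $w$ there are at most $n(1-C+\varepsilon C)$ checks. Every code then has rate at least $(1-\varepsilon)C$ and density at most
$$\frac{\ell+2J(1-C+\varepsilon C)}{(1-\varepsilon)C}=\frac{1-C}{C}\,2N_2(\varepsilon)+O(1).$$
It remains to show that sum-product decoding succeeds.

We use the calculus of symmetric LLR densities [16]. The variable and check convolutions are $\circledast$ and $\boxplus$. The entropy and Bhattacharyya functionals are $H$ and $B$, extended linearly to signed measures. We write $\mathsf a'\succeq\mathsf a$ if $\mathsf a'$ is degraded with respect to $\mathsf a$. The following facts are standard; see [13, Section II] and [9, Section 2].

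(a) $B$ is multiplicative under $\circledast$, and $g_1$ is multiplicative under $\boxplus$. Also, $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$.

(b) $B^2\le1-g_1\le H\le B$.

(c) Mixtures and convolutions preserve degradation. Sequences which are monotone under degradation converge, in a topology where $H$ and both convolutions are continuous and the order is closed.

(d) If $\mathsf a'\succeq\mathsf a$ and $\mathsf b'\succeq\mathsf b$, then $H((\mathsf a'-\mathsf a)\circledast(\mathsf b'-\mathsf b))\ge0$. In particular, $H(\mathsf a)-H(\mathsf a\circledast\mathsf b)$ does not decrease when $\mathsf a$ is degraded.

We also need
$$g_1(\mathsf a)\le g_1(\mathsf a\circledast\mathsf b)\le g_1(\mathsf a)+g_1(\mathsf b).\tag{7}$$
For BSCs whose values of $g_1$ are $s$ and $t$, with $st<1$, the middle term is $\frac{s+t-2st}{1-st}$, and (7) holds. The case $s=t=1$ is trivial, and the general case follows by mixing.

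For either convolution, put $\mathrm{Poi}^*(\kappa,\mathsf a)=e^{-\kappa}\sum_k\kappa^k\mathsf a^{*k}/k!$. Let $\mathsf c_u$ be the LLR density of $W_u$. For vectors of densities $\mathsf x,\mathsf y$ indexed by the edge types, define
$$\mathsf v_u=\mathsf c_u\circledast\mathsf y_\star^{\circledast(\ell-1)}\circledast\mathop{\circledast}_{j<J:\ \xi_j\ge u}\mathrm{Poi}^\circledast\Big(\frac{2\mu}{\xi_j},\mathsf y_j\Big),\qquad \mathsf z=\mathrm{Poi}^\boxplus\Big(\frac\ell\mu,\mathsf x_\star\Big)\boxplus\mathop{\boxplus}_{j<J}\mathsf x_j^{\boxplus2}.$$
The variable-node update is
$$f_\star(\mathsf y)=\int_0^1\mathsf v_u\,du,\qquad f_j(\mathsf y)=\frac1{\xi_j}\int_0^{\xi_j}\mathsf v_u\circledast\mathsf y_\star\,du.$$
The check-node update is $\varphi_\star(\mathsf x)=\mathsf z$, while $\varphi_j(\mathsf x)$ is $\mathsf z$ with one factor $\mathsf x_j$ left out.

As $n\to\infty$, neighborhoods of fixed depth converge to those of a multi-type branching process with these Poisson degrees. The channel densities converge by the continuity assumption on the profile. Density evolution [16] therefore reads
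$$\mathsf x^t=f(\bar{\mathsf y}^t),\quad\mathsf y^s=\varphi(\bar{\mathsf x}^s),\qquad\bar{\mathsf x}^s=\frac1w\sum_{k=0}^{w-1}\mathsf x^{s-k},\quad\bar{\mathsf y}^t=\frac1w\sum_{k=0}^{w-1}\mathsf y^{t+k},\tag{8}$$
for $1\le t\le L$ and $1\le s\le L'$. At all other positions $\mathsf x^t$ is perfect, i.e., its LLRs are $+\infty$.

### 5.2 Fixed Points of the Uncoupled Recursion

Put $d_j=2\mu$ and $d_\star=\ell$. With $\nu$ ranging over all the types, define
$$\langle\mathsf x,\mathsf y\rangle=\sum_\nu d_\nu H(\mathsf x_\nu\circledast\mathsf y_\nu),\qquad F(\mathsf y)=\int_0^1H(\mathsf v_u\circledast\mathsf y_\star)\,du,$$
$$\Gamma(\mathsf x)=\sum_\nu d_\nu H(\mathsf x_\nu)-\mu H(\mathsf z),\qquad U(\mathsf x,\mathsf y)=F(\mathsf y)+\Gamma(\mathsf x)-\langle\mathsf x,\mathsf y\rangle.$$
Let $\mathsf h$ be a difference of two vectors of densities. Termwise differentiation, together with the duality in (a), gives the directional derivatives
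$$dF(\mathsf y)[\mathsf h]=\langle f(\mathsf y),\mathsf h\rangle,\qquad d\Gamma(\mathsf x)[\mathsf h]=\langle\mathsf h,\varphi(\mathsf x)\rangle.\tag{9}$$

*Lemma 5.1:* There is an even $\ell$, depending only on the profile, with the following property. For each $\varepsilon$ there is $U_0>0$ such that every non-perfect solution of $\mathsf x=f(\mathsf y)$, $\mathsf y=\varphi(\mathsf x)$ satisfies $U(\mathsf x,\mathsf y)\le-U_0$.

*Proof:* Let $r_\nu=g_1(\mathsf x_\nu)$ and $P=g_1(\mathsf z)$. By (a),
$$P=e^{-\frac\ell\mu(1-r_\star)}\prod_{j<J}r_j^2,\tag{10}$$
and $P<1$ since the solution is not perfect. Put $s_0=8\ln\frac4{1-C}$ and assume $\ell\ge2s_0$.

*Step 1: A bound on $U$.* Multiply all the Poisson means in $\mathsf v_u$ by $\tau\in[0,1]$. Let $F^\tau$ and $\mathsf x_j^\tau\succeq\mathsf x_j$ be the resulting values of $F(\mathsf y)$ and $f_j(\mathsf y)$. By (d),
$$-\frac{dF^\tau}{d\tau}=2\mu\sum_{j<J}\big[H(\mathsf x^\tau_j)-H(\mathsf x_j^\tau\circledast\mathsf y_j)\big]\ge2\mu\sum_{j<J}\big[H(\mathsf x_j)-H(\mathsf x_j\circledast\mathsf y_j)\big].$$
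Let $\mathsf c=\int_0^1\mathsf c_u\,du$ and $H_k=H(\mathsf c\circledast\mathsf z^{\circledast k})$, so that $F^0=H_\ell$. Integrate over $\tau$, and apply (d) to $\mathsf c\circledast\mathsf z^{\circledast(\ell-1)}\succeq\mathsf x_\star$. This gives
$$U\le H_\ell+\ell(H_{\ell-1}-H_\ell)-\mu H(\mathsf z).$$
By (d), the differences $H_{k-1}-H_k$ are nonincreasing. The sum of the first two terms is thus at most $H_0=1-C$, and also at most $2H_{\ell/2}$. By (a) and (b),
$$U\le\min\big\{1-C,\ 2(1-P)^{\ell/4}\big\}-\mu(1-P).\tag{11}$$

*Step 2: Small and large values of $P$.* If $P\le\delta$, then (11) gives $U\le-\delta$.

If $P\ge s_0/\ell$, then $2(1-P)^{\ell/4-1}\le2e^{-s_0/8}\le\frac\mu2$, so $U\le-\frac\mu2(1-P)$. For every type,
$$1-r_\nu\le B(\mathsf z)^{\ell-1}\le(1-P)^2.$$
Hence (10) yields $1-P\le(2J+\frac\ell\mu)(1-P)^2$. Therefore $1-P\ge(2J+\frac\ell\mu)^{-1}$, and $U$ is bounded away from zero in this case as well.

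*Step 3: There is no solution with $\delta<P<s_0/\ell$.* In this range $P\le\frac12$, so $B(\mathsf z)^{\ell-1}\ge(1-P)^\ell\ge e^{-2s_0}$. For $u\in[\frac b2,b]$ we have $B(\mathsf c_u)\ge1-\gamma$, and the Poisson means in $\mathsf v_u$ sum to at most $\frac4{b(1-\gamma)}$. Thus
$$B(\mathsf x_\star)\ge\eta\triangleq\frac b2(1-\gamma)\exp\Big(-2s_0-\frac4{b(1-\gamma)}\Big).$$
The constant $\eta$ depends on neither $\ell$ nor $\varepsilon$. By (b), (10) and $\mu<1$,
$$P\le e^{-\ell\eta^2}\prod_{j<J}r_j^2.\tag{12}$$

We now bound the product by a multiple of $P$, uniformly in $J$. Let $q(u)=g_1(\mathsf v_u\circledast\mathsf z)$. Since $g_1(\mathsf y_i)=P/r_i$, inequality (7) gives
$$0\le q(u)-G(u)\le\ell P+\sum_{i<J:\ \xi_i\ge u}\frac{2P}{\xi_ir_i}.$$
For $j<J$, put $E_j=\int_0^{\xi_j}(q-G)\,du=\xi_j\big(r_j-\overline G(\xi_j)\big)$, and put $E_J=0$. Integrating over $(\xi_{j+1},\xi_j]$, or over $(0,\xi_j]$ when $j=J-1$, we get
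$$E_j\le E_{j+1}+\xi_jP\Big(\ell+\sum_{i\le j}\frac2{\xi_ir_i}\Big).$$
Here $0\le E_j\le\xi_jr_j\le\xi_j\le1$. For $i<j$ we also have $\xi_ir_i\ge\xi_{i+1}\ge\gamma^{-(j-i-1)}E_j$. Multiplying by $E_j$ therefore gives
$$E_j^2\le E_jE_{j+1}+K_1P\xi_j,\qquad K_1\triangleq\ell+2+\frac2{1-\gamma}.$$

Let $\omega=\max_{j<J}E_j/\sqrt{\xi_j}$. Since $\xi_{j+1}\le\gamma^2\xi_j$, the last inequality at a maximizing index gives $\omega^2\le\gamma\omega^2+K_1P$. So $\omega^2\le\theta\triangleq\frac{K_1P}{1-\gamma}$. Using $\xi_{j+1}=\xi_j\overline G(\xi_j)^2$, we obtain
$$r_j\le\frac{\sqrt{\xi_{j+1}}+\sqrt\theta}{\sqrt{\xi_j}}.$$

Since $\theta>\delta\ge\xi_J$, there is a least index $k\le J$ with $\xi_k\le\theta$. If $k\ge1$, the product telescopes:
$$\prod_{j<J}r_j\le\prod_{j<k}r_j\le\big(\sqrt{\xi_k}+\sqrt\theta\big)\prod_{j=1}^{k-1}\Big(1+\sqrt{\theta/\xi_j}\Big)\le2\sqrt\theta\,e^{1/(1-\gamma)}.$$
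The last step uses $\sqrt{\theta/\xi_j}\le\gamma^{k-1-j}$. If $k=0$, then $\theta\ge1$ and the same bound is trivial. Substitution in (12) yields
$$1\le\frac{4e^{2/(1-\gamma)}}{1-\gamma}\Big(\ell+2+\frac2{1-\gamma}\Big)e^{-\ell\eta^2}.$$
This inequality does not involve $\varepsilon$, and it fails for all large $\ell$. ∎

### 5.3 The Coupled Recursion

Modify (8) by updating $\mathsf x^t$ for all $1\le t\le L'$ and setting $\mathsf y^s=\mathsf y^{L'}$ for $s>L'$. Start from zero LLRs at the positions $1,\dots,L'$.

The positions $t\le L$ use only checks with $s\le L'$. By induction, the modified messages are therefore degraded with respect to the true ones at every iteration. They also improve with the iterations, and they are increasingly degraded as $t$ grows. By (c), they converge to a fixed point with $\mathsf x^{L'}\succeq\mathsf x^t$ for all $t\le L'$. We show that this fixed point is perfect when $w$ is large.

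At the fixed point,
$$\bar{\mathsf y}^t-\bar{\mathsf y}^{t-1}=\tfrac1w(\mathsf y^{t+w-1}-\mathsf y^{t-1}),\qquad\bar{\mathsf x}^t-\bar{\mathsf x}^{t-1}=\tfrac1w(\mathsf x^t-\mathsf x^{t-w}).$$
Along these increments, the second derivatives of $F$ and $\Gamma$ are finite sums of terms $H(\mathsf h_\nu*\mathsf h_{\nu'}*\mathsf a)$, with coefficients independent of $w$. Here $\mathsf a$ is a density, and each $\mathsf h_\nu$ is $\frac1w$ times a difference of densities. Each term is thus at most $2/w^2$ in absolute value. By (9) and Taylor's theorem, for $1\le t\le L'$,
$$F(\bar{\mathsf y}^t)-F(\bar{\mathsf y}^{t-1})=\tfrac1w\langle\mathsf x^t,\mathsf y^{t+w-1}-\mathsf y^{t-1}\rangle+O_\varepsilon(w^{-2}),$$
$$\Gamma(\bar{\mathsf x}^t)-\Gamma(\bar{\mathsf x}^{t-1})=\tfrac1w\langle\mathsf x^t-\mathsf x^{t-w},\mathsf y^{t-1}\rangle+O_\varepsilon(w^{-2}).$$

Add these equations and sum over $t$. Since $\langle\mathsf x^t,\cdot\rangle=0$ for $t\le0$, the main terms telescope to
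$$\frac1w\sum_{t=L'-w+1}^{L'}\langle\mathsf x^t,\mathsf y^{t+w-1}\rangle=\langle\bar{\mathsf x}^{L'},\mathsf y^{L'}\rangle.$$
We have $\bar{\mathsf y}^{L'}=\mathsf y^{L'}$, $\Gamma(\bar{\mathsf x}^0)=0$ and $F\ge0$. Consequently, for large $w$,
$$U(\bar{\mathsf x}^{L'},\mathsf y^{L'})\ge-O_\varepsilon(L'/w^2)>-U_0.\tag{13}$$

Run the uncoupled recursion from $\mathsf x=\bar{\mathsf x}^{L'}$ and $\mathsf y=\varphi(\mathsf x)=\mathsf y^{L'}$. Its first update is $\mathsf x'=f(\mathsf y)=\mathsf x^{L'}\succeq\mathsf x$. The iterates are therefore increasingly degraded, and they converge to an uncoupled fixed point.

The value of $U$ does not decrease along these iterates. Indeed, by (9) and (d),
$$U(\mathsf x',\mathsf y)-U(\mathsf x,\mathsf y)=\int_0^1\big\langle\mathsf x'-\mathsf x,\ \varphi(\mathsf x+\tau(\mathsf x'-\mathsf x))-\varphi(\mathsf x)\big\rangle\,d\tau\ge0,$$
and the update of $\mathsf y$ is handled in the same way with $f$ in place of $\varphi$. By (13) and Lemma 5.1, the limit is perfect. It is degraded with respect to every $\mathsf x^t$, so all the $\mathsf x^t$ are perfect.

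Hence the error probability given by (8) tends to zero with the number of iterations. For any target error probability, choose first the number of iterations, then a large $n$, and then a code which is no worse than the ensemble average. This gives a sequence of codes with vanishing bit error probability, and with the rate and density stated in Section 5.1. The proofs of Theorems 2.1 and 2.2 are complete. ∎
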